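\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amssymb,amsmath,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ess}{\mathrm{Ess}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Sharp Convergence Rates for Interventional Markov\\ Equivalence Classes in Random DAG Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Observations and single-node experiments usually leave part of a causal directed acyclic graph (DAG) undetermined. Katz, Shanmugam, Squires and Uhler showed that several measures of this ambiguity converge in expectation for a randomly ordered Erd\H{o}s--R\'enyi graph with $n$ vertices and constant density $\rho$. Their error bound has order $n(1-\rho(1-\rho))^n$ for every number $r$ of interventions. We determine the error up to constant factors, simultaneously for all $n$ and $r$, and we identify its leading constant for each fixed $r$. In $n$, the order is $(1-\rho)^n$ for $\rho<1/2$, $n2^{-n}$ for $\rho=1/2$, and $(1-2\rho(1-\rho))^n$ for $\rho>1/2$. In $r$, the limiting ambiguity decays as $(1-2\rho(1-\rho))^{r^2+O(r)}$. The results include the log-size of the equivalence class, for which the earlier theorem gave no rate. We also give exact series for the expected number of unoriented edges, number of required interventions, and observational log-size. These series recover the limits from graphs on at most $n$ vertices with error $e^{-\Omega(n^2)}$.
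\end{abstract}

\section{Introduction}

Causal structure is commonly described by a directed acyclic graph (DAG). Conditional independences reveal this graph only up to its \emph{Markov equivalence class} (MEC), and experiments shrink the class to an \emph{interventional Markov equivalence class} (I-MEC). In the worst case these classes are enormous. To budget experiments, or to interpret a simulation study, one needs to know how large they are for a typical graph.

\citet{katz2019} studied this question for \emph{random order DAGs}, which are Erd\H{o}s--R\'enyi graphs of constant density $\rho$ oriented along a random permutation. They considered the number of unoriented edges, the probability of full identification and the log-size of the class after $r$ optimal interventions, as well as the number of interventions needed to identify the DAG. Their main theorem places the expectation of each quantity, except the log-size, within
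\[
\epsilon_n=\sum_{i\ge n}\rho\, i\,\bigl(1-\rho(1-\rho)\bigr)^{i-1}
\]
of its limit as the number $n$ of vertices grows. They also proved a lower bound of order $n(1-\rho)^{2n}$ for the number of unoriented edges at $r=0$. These bounds have different exponential rates, and $\epsilon_n$ does not depend on $r$. The limits themselves were estimated by simulation.

We close the gap between the two rates and determine the dependence on $r$. The contributions are the following.
\begin{enumerate}[itemsep=0pt]
\item We replace $\epsilon_n$ by the smallest possible error term $\epsilon_n^*$, given by an explicit series. It is exponentially smaller than $\epsilon_n$ at every density, and it also applies to the log-size.
\item We determine the error of each quantity up to factors depending only on $\rho$, uniformly in $n$ and $r$. The rate has a phase transition at $\rho=1/2$.
\item For every fixed $r$ we identify the leading constant of each error as $n\to\infty$.
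\item For three observational quantities, we show that a linear combination of the expectations at sizes $2,\dots,n$ approximates the limit to within $e^{-\Omega(n^2)}$.
\item At $\rho=1/2$, the limiting expected number of unoriented edges is $3.40405\ldots$, and the limiting expected number of required interventions is $1.36793\ldots$. The earlier bound on the first number was $3.497$, with confidence $0.99$.
\end{enumerate}
Proofs not given in the main text are in Appendix~\ref{app:proofs}.

\medskip
\noindent\textbf{Related Work:} The closest result is Theorem~1 of \citet{katz2019}, and we know of no later improvement of it. Subsequent work on random MECs has treated other models. \citet{schmid2022} proved that the MEC of a uniformly random DAG has bounded moments, in line with the enumeration of \citet{gillispie2001}. \citet{jahn2025} used matchings of covered edges to show that sparse random digraphs conditioned on acyclicity have large MECs. \citet{engel2026} found a phase transition in the MEC size of preferential attachment graphs.

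We use the coupling of \citet{katz2019} and the structure theory of essential graphs \citep{andersson1997,hauser2012}. Our orientation rule is an interventional form of the edge-labelling algorithm of \citet{chickering1995}; \citet{engel2026} use a similar rule for graphs of constant in-degree. The link between interventions and vertex covers of covered edges is due to \citet{choo2022}. We also borrow the relation between matchings and alternating subtree counts from \citet{jamison1987}, and the encoding of matchings by weighted lattice paths from \citet{flajolet1980} and \citet{kasraoui2006}.

\section{Preliminaries and Definitions}

This section fixes the model, the equivalence classes and the quantities to be estimated.

\subsection{Random Order DAG Model}

Fix $\rho\in(0,1)$. For positive integers $x<y$, include the edge $x\to y$ independently with probability $\rho$. Let $G_n$ be the subgraph on $[n]=\{1,\dots,n\}$ and let $P_y\subseteq[y-1]$ be the parent set of $y$. Up to a random relabelling, which affects none of our metrics, $G_n$ is a random order DAG. Put
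\[
q=1-\rho,\quad \theta=\rho/q,\quad s_j=\rho^j+q^j,\quad s=s_2=1-2\rho q,\quad
\lambda=\max(q,s),\quad \mu=\max(\rho,q).
\]
Then $q^2<s\le\lambda\le\mu<1$ and $\lambda<1-\rho q$.

The letters $c,C$ denote positive constants that depend only on $\rho$ and may change from line to line. We write $f\asymp g$ if $cg\le f\le Cg$, and $t^+=\max(t,0)$. The coefficient of $z^t$ in a series $R$ is $[z^t]R(z)$.

\subsection{Interventional Markov Equivalence}

A \emph{v-structure} is a triple $a\to b\leftarrow c$ with $a,c$ nonadjacent. Suppose that we have observational data and one single-node intervention for each vertex of a set $J$. The I-MEC $[G]_J$ consists of the DAGs that share the skeleton and v-structures of $G$ and agree with $G$ on every edge meeting $J$ \citep[Theorem~10]{hauser2012}. Elements of $J$ outside $G$ are ignored.

An edge is \emph{unoriented} if its direction varies over $[G]_J$. Erasing the directions of these edges gives the \emph{essential graph} $\Ess(G,J)$. Its \emph{chain components} are the connected components formed by the unoriented edges. We say that $J$ \emph{orients} $G$ if no edge is unoriented. We omit $J$ from the notation when it is empty. An edge $x\to y$ is \emph{covered} if the parents of $y$ are exactly $x$ and the parents of $x$. Appendix~\ref{app:facts} states the standard facts that we need.

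\subsection{Metrics of Interest}

For $r\ge0$ we consider four \emph{metrics}.
\begin{enumerate}[itemsep=0pt]
\item $X_n(r)$ is the minimum, over $|J|\le r$, of the number of unoriented edges of $\Ess(G_n,J)$.
\item $I_n$ is the minimum size of a set that orients $G_n$.
\item $\log_2L_n(r)$ is the minimum of $\log_2|[G_n]_J|$ over $|J|\le r$.
\item $F_n(r)=\ind\{I_n>r\}$ indicates failure of identification. It is $1-isuEss_n(r)$ in the notation of \citet{katz2019}.
\end{enumerate}
We write $X_n=X_n(0)$ and $L_n=L_n(0)$. For a metric $M$, its value on a DAG $G$ is $M(G)$, and $M_\infty=\lim_n M_n$. The limit exists by Lemma~\ref{lem:sink} below.

\medskip
\noindent\textbf{Remark:} \citet{katz2019} introduce $L_n(r)$ through a set $J$ that minimizes the number of unoriented edges, while their monotonicity proof uses minimality of the class size. We adopt the second reading and treat the first in Section~\ref{sec:alg}. The two agree for $r=0$.

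\section{Main Results}

Three objects enter the main theorem. The dependence on $n$ is described by
\begin{equation}\label{eq:gamma}
\gamma_t=\sum_{i=0}^t q^is^{t-i}\asymp
\begin{cases}q^t,&\rho<1/2,\\ (t+1)2^{-t},&\rho=1/2,\\ s^t,&\rho>1/2.\end{cases}
\end{equation}
The dependence on $r$ involves $\Lambda=\|B\|^2$. Here $B$ is the symmetric operator on $\ell^2(\{0,1,\dots\})$ whose only nonzero entries are
\[
B_{h-1,h}=B_{h,h-1}=\sqrt{h\tau^{h-1}}\quad(h\ge1),\qquad \tau=q^2/s<1.
\]
Finally, the optimal error term is built from the kernels
\begin{equation}\label{eq:kernel}
R_k(z)=\frac{1}{(1-s_{k+1}z)\prod_{j=1}^k(1-q^jz)},\qquad
K_k(n)=\sum_{t=0}^{n-k-1}[z^t]R_k(z),\qquad K_k(\infty)=R_k(1),
\end{equation}
and the coefficients $a_k^X=\rho^kq^{\binom k2}\,\partial_\eta V_k(1,0)$, where $V_0=1$ and
\begin{equation}\label{eq:V}
V_{k+1}(\xi,\eta)=(\xi+\eta)V_k(\theta\xi,1+\theta\eta)-\xi V_k(\theta\xi,1).
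\end{equation}

\begin{theorem}\label{thm:main}
Let $\rho\in(0,1)$.
\begin{enumerate}[label=(\alph*)]
\item For all $n\ge1$ and $r\ge0$, each of the four metrics satisfies
\[
\E M_n\le \E M_\infty\le \E M_n+\epsilon_n^*,\qquad
\epsilon_n^*=\sum_{k\ge1}a_k^X\bigl(K_k(\infty)-K_k(n)\bigr)\asymp\gamma_n .
\]
The upper bound is an equality for $M=X(0)$.

\item We have $\E I_\infty-\E I_n\asymp\gamma_n$. For $M\in\{X(r),\log_2L(r),F(r)\}$, uniformly in $n\ge1$ and $r\ge0$,
\[
\E M_\infty-\E M_n\asymp(\rho\Lambda)^r\,s^{r(r+1)}\,\gamma_{(n-2r)^+}.
\]
The ratio of any two of these three gaps is at most $1+C\mu^r$.

\item For fixed $r$ and $n\to\infty$, each of the four metrics satisfies $\E M_\infty-\E M_n\sim c_M\delta_n$ with $0<c_M<\infty$, where
\[
\delta_n=\rho\sum_{t\ge n-1}\gamma_t=
\begin{cases}\dfrac{s^n-2q^{n+1}}{2\rho q(2\rho-1)},&\rho\ne1/2,\\[8pt] (n+1)2^{1-n},&\rho=1/2.\end{cases}
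\]
If $\rho\ge1/2$, then
\begin{equation}\label{eq:cdense}
c_I=1,\qquad c_{X(r)}=c_{\log_2L(r)}=\Prob(I_\infty\ge r),\qquad c_{F(r)}=\Prob(I_\infty=r).
\end{equation}
If $\rho<1/2$, then
\begin{equation}\label{eq:csparse}
c_M=(1-2\rho)\sum_{S}\theta^{|S|}\,\E\Bigl[\lim_{n\to\infty}\bigl(M(G_n+S)-M(G_n)\bigr)\Bigr].
\end{equation}
Here $S$ ranges over finite sets of positive integers, and $G_n+S$ is $G_n$ with an extra sink whose parent set is $S$.
\end{enumerate}
\end{theorem}

The proof has four steps. Section~\ref{sec:coupling} describes exactly when a new vertex brings unoriented edges. Section~\ref{sec:obs} turns this description into exact series for the observational metrics. Section~\ref{sec:int} reduces the interventional gaps to the first time at which $r+1$ disjoint covered edges are present. Section~\ref{sec:diff} identifies the leading constants.

\subsection{Probability Coupling and Monotonicity}\label{sec:coupling}

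The graph $G_y$ arises from $G_{y-1}$ by adding a sink. The first lemma restates the monotonicity argument of \citet{katz2019}, together with a bound on the increment.

\begin{lemma}\label{lem:sink}
Let $y$ be a sink of a DAG $G$. For every $J$, deleting $y$ maps $[G]_J$ onto $[G-y]_J$. In particular, $\Ess(G,J)-y=\Ess(G-y,J)$. If $y$ meets $u$ unoriented edges of $\Ess(G)$, then each metric satisfies
\[
0\le M(G)-M(G-y)\le u .
\]
\end{lemma}

Let $U_y^J$ be the set of parents of $y$ joined to it by unoriented edges of $\Ess(G_n,J)$, and let $D_y^J=P_y\setminus U_y^J$. By Lemma~\ref{lem:sink}, these sets do not depend on $n\ge y$. Write $u_y=|U_y|$, so that $X_n=\sum_{y\le n}u_y$.

\begin{lemma}\label{lem:rule}
The set $U_y^J$ is nonempty if and only if there is an $x<y$ with $x,y\notin J$ and
\begin{equation}\label{eq:rule}
D_x^J\cup\{x\}\subseteq P_y\subseteq P_x\cup\{x\}.
\end{equation}
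In that case $x=\max P_y$, $D_y^J=D_x^J$ and $U_y^J\subseteq U_x^J\cup\{x\}$.
\end{lemma}

When \eqref{eq:rule} holds for $J=\emptyset$, we say that $y$ \emph{attaches} to $x$. The next lemma combines the results of \citet{choo2022} and \citet{jamison1987}; we include a short proof.

\begin{lemma}\label{lem:cover}
The covered edges of $G_n$ form a forest, and $I_n$ is the maximum size of a matching in it. Moreover, $I_n=\sum_{\mathsf T}(-1)^{e(\mathsf T)-1}$, summed over the subtrees $\mathsf T$ of this forest with $e(\mathsf T)\ge1$ edges.
\end{lemma}

Let $A_{x,y}$ be the event $P_y=P_x\cup\{x\}$. It requires each vertex before $x$ to be a parent of both $x$ and $y$ or of neither, and no vertex between them to be a parent of $y$. Hence
\begin{equation}\label{eq:p}
p_{x,y}:=\Prob(A_{x,y})=\rho s^{x-1}q^{y-x-1},\qquad
\kappa_y:=\sum_{x<y}p_{x,y}=\rho\gamma_{y-2}.
\end{equation}
For fixed $y$ these events are disjoint. Note that $\delta_n=\sum_{y>n}\kappa_y$.

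\subsection{Gap Bounds on Observational Metrics}\label{sec:obs}

The metrics $X$, $I$ and $\log_2L$ are additive over chain components. As a result, all three have an expansion in the kernels \eqref{eq:kernel}.

\begin{theorem}\label{thm:series}
For $M\in\{X,I,\log_2L\}$ there are numbers $a_k^M$, with $a_1^M=\rho$, such that
\begin{equation}\label{eq:series}
\E M_n=\sum_{k\ge1}a_k^MK_k(n)\quad(1\le n\le\infty),\qquad
|a_k^M|\le(k+1)^{k+3}(1-\rho^2q)^{\lfloor(k+1)/3\rfloor^2}.
\end{equation}
The numbers $a_k^X$ are nonnegative and are those defined through \eqref{eq:V}. Also
\begin{equation}\label{eq:aI}
a_k^I=(-1)^{k-1}\sum_{\mathsf T}\rho^{d(\mathsf T)}q^{\binom{k+1}2-d(\mathsf T)}.
\end{equation}
This sum is over the $k!$ trees on $[k+1]$ in which every vertex other than the root $1$ has a smaller parent, and $d(\mathsf T)$ is the sum of the depths of the vertices.
\end{theorem}

Since $K_k(n)=0$ for $n\le k$ and $K_k(k+1)=1$, the system \eqref{eq:series} is triangular. Thus $a_1^M,\dots,a_{n-1}^M$ are linear combinations of $\E M_2,\dots,\E M_n$, with weights that do not depend on $M$, and
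\begin{equation}\label{eq:extrap}
\Bigl|\E M_\infty-\sum_{k<n}a_k^MK_k(\infty)\Bigr|\le Ce^{-cn^2}.
\end{equation}
The series also gives the size of the increments of $\E X_n$.

\begin{lemma}\label{lem:u}
For $y\ge2$ we have $\kappa_y\le\E u_y\le C\kappa_y$. If $\rho\ge1/2$, then $\E u_y\sim\kappa_y$ as $y\to\infty$.
\end{lemma}

\subsection{Gap Bounds on Interventional Metrics}\label{sec:int}

Let $T_k=\min\{n:I_n\ge k\}$, with $T_k=\infty$ if there is no such $n$. By Lemma~\ref{lem:cover}, $T_k\ge2k$. We first estimate $Z_k=\Prob(T_k=2k)$, with $Z_0=1$, and then the rest of the distribution.

\begin{lemma}\label{lem:Z}
For $k\ge0$, $\;Z_k=\rho^ks^{k(k-1)}(B^{2k})_{0,0}\asymp(\rho\Lambda)^ks^{k(k-1)}$.
\end{lemma}

\begin{theorem}\label{thm:hit}
Uniformly in $k\ge1$ and $m\ge2k$, $\;\Prob(T_k=m)\asymp Z_k\gamma_{m-2k}$.
\end{theorem}

The next bound controls what happens after time $T_k$. It is smaller than the estimate of Theorem~\ref{thm:hit} by a factor $\mu^k$.

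\begin{lemma}\label{lem:rest}
For $k\ge0$ and $y>2k$,
\[
\E\bigl[X_y\ind\{u_y>0,\ I_{y-1}\ge k\}\bigr]\le C\mu^kZ_k\gamma_{y-2k}.
\]
\end{lemma}

\subsection{Asymptotics of Successive Differences}\label{sec:diff}

Formula \eqref{eq:p} explains the transition at $\rho=1/2$. If $\rho<1/2$, then $s<q$, and a late vertex that attaches usually does so to one of the first few vertices. If $\rho\ge1/2$, it usually attaches to another late vertex and creates an isolated unoriented edge. The two mechanisms lead to the two formulas for $c_M$.

\begin{theorem}\label{thm:diff}
For fixed $r$, each metric satisfies $\E[M_y-M_{y-1}]/\kappa_y\to c_M$ as $y\to\infty$, where $c_M$ is finite and is given by \eqref{eq:cdense} or \eqref{eq:csparse}.
\end{theorem}

We can now assemble the main theorem. Writing $\gamma_t=\lambda^t\sum_{i\le t}(\min(q,s)/\lambda)^i$ shows that
\begin{equation}\label{eq:shift}
\lambda^j\gamma_t\le\gamma_{t+j}\le(j+1)\lambda^j\gamma_t\qquad(j,t\ge0).
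\end{equation}
In particular, $\sum_{t\ge n}\gamma_t\asymp\gamma_n\asymp\gamma_{n+1}$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Delta_y=M_y-M_{y-1}$.

(a) Lemma~\ref{lem:sink} gives $0\le\Delta_y\le u_y$, with equality on the right for $M=X$. By monotone convergence and Theorem~\ref{thm:series}, $\sum_{y>n}\E u_y=\epsilon_n^*$. Lemma~\ref{lem:u} gives the order of this sum.

(b) Put $k=r+1$. The gap for $F(r)$ equals $\Prob(n<T_k<\infty)$. By Theorem~\ref{thm:hit} and Lemma~\ref{lem:Z},
\begin{equation}\label{eq:Fgap}
\Prob(n<T_k<\infty)\asymp Z_k\sum_{y>n,\ y\ge2k}\gamma_{y-2k}\asymp(\rho\Lambda)^rs^{r(r+1)}\gamma_{(n-2r)^+}.
\end{equation}
Now let $M$ be $X(r)$ or $\log_2L(r)$. There are three cases.
\begin{itemize}[itemsep=0pt]
\item If $y<T_k$, then $M_y=0$ and $\Delta_y=0$.
\item If $y=T_k$, choose $J$ of size at most $r$ that orients $G_{y-1}$. By Lemma~\ref{lem:rule}, $J$ leaves at most one unoriented edge in $G_y$. No set of size at most $r$ orients $G_y$, so $X_y(r)=1$ and $L_y(r)=2$. Thus $\Delta_y=1$.
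\item If $y>T_k$, then $y>2k$, $I_{y-1}\ge k$ and $0\le\Delta_y\le u_y\le X_y\ind\{u_y>0\}$.
\end{itemize}
Summing over $y>n$ and applying Lemma~\ref{lem:rest} and \eqref{eq:Fgap} gives
\begin{equation}\label{eq:sandwich}
\Prob(n<T_k<\infty)\le\E M_\infty-\E M_n\le(1+C\mu^r)\,\Prob(n<T_k<\infty).
\end{equation}
The gap for $I$ lies between the gap for $F(0)$ and $\epsilon_n^*$, so it has order $\gamma_n$.

(c) Sum Theorem~\ref{thm:diff} over $y>n$. Since $\delta_n\asymp\gamma_n$, part (b) forces $c_M>0$.
\end{proof}

\section{Results for Interventional Design Algorithms}\label{sec:alg}

An algorithm that selects interventions from $\Ess(G)$ is \emph{downstream-independent}, in the sense of \citet{katz2019}, if its selection is unchanged when vertices with neither outgoing nor unoriented edges are repeatedly deleted. Let $Y_n$ be the number of unoriented edges that such an algorithm leaves in $G_n$. Their error bound for $\E Y_n$ has order $n^3(1-\rho q)^n$.

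\begin{theorem}\label{thm:alg}
For every downstream-independent algorithm, $Y_n$ converges almost surely and $\E|Y_\infty-Y_n|\le C\gamma_n$. The constant does not depend on the algorithm or on its budget.
\end{theorem}
\begin{proof}
If $u_y=0$, the algorithm selects the same set for $G_y$ and $G_{y-1}$, and $Y_y=Y_{y-1}$ by Lemma~\ref{lem:sink}. In any case, both numbers lie in $[0,X_y]$. Lemma~\ref{lem:rest} with $k=0$ therefore gives $\E|Y_y-Y_{y-1}|\le C\gamma_y$. Sum over $y>n$.
\end{proof}

The algorithm that selects nothing attains this order.

\medskip
\noindent\textbf{Remark:} Let $\widetilde L_n(r)$ be the smallest class size among the sets $|J|\le r$ that minimize the number of unoriented edges. The three cases in the proof of Theorem~\ref{thm:main}(b) apply to $\log_2\widetilde L(r)$, with the conclusion $|\Delta_y|\le X_y\ind\{u_y>0\}$ in the third. Its gap thus differs from $\Prob(n<T_{r+1}<\infty)$ by at most $C\mu^r$ times that probability. So the upper bound of (b) holds in absolute value for every $r$, and the lower bound holds for $r=0$ and for all sufficiently large $r$. We do not claim (a) or (c) for this variant when $r\ge1$.

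\section{Discussion of the Results}

Every metric vanishes at $n=1$. Theorem~\ref{thm:main}(b) therefore also gives the order of the limits:
\[
\E X_\infty(r)\asymp\E\log_2L_\infty(r)\asymp\Prob(I_\infty>r)\asymp(\rho\Lambda)^rs^{r(r+1)}.
\]
In particular, the least number of optimally placed interventions that identifies $G_n$ with probability at least $1-\varepsilon$ for all $n$ is $(1+o(1))\sqrt{\log(1/\varepsilon)/\log(1/s)}$ as $\varepsilon\to0$.

\subsection{Precise Calculation of the Limits at Density $\rho=0.5$}

Let $\rho=1/2$, and put
\[
t_k=2^{-\binom{k+1}2}K_k(\infty)=\frac1{(1-2^{-k})\prod_{j=1}^k(2^j-1)}.
\]
At $\xi=1$, recursion \eqref{eq:V} reads $V_{k+1}(\eta)=(1+\eta)V_k(1+\eta)-V_k(1)$. The numbers $w_k=V_k'(0)$ for $k=1,\dots,8$ are
\[
1,\ 2,\ 7,\ 33,\ 191,\ 1297,\ 10063,\ 87669 .
\]
The polynomials have nonnegative coefficients, so $w_k\le V_k(1)\le2V_{k-1}(2)\le\dots\le(k+1)!$. Theorem~\ref{thm:series} gives
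\[
\E X_\infty=\sum_{k\ge1}w_kt_k=3.40405\ldots,\qquad
\E I_\infty=\sum_{k\ge1}(-1)^{k-1}k!\,t_k=1.36793\ldots .
\]
The first eight terms sum to $3.4040539$ and $1.3679311$ after rounding, and each remainder is at most $\sum_{k\ge9}(k+1)!\,t_k<4\cdot10^{-7}$. Consequently $\E\log_2L_\infty<3.4041$, with no sampling error.

At this density, whatever $G_m$ is, exactly $m$ of the $2^m$ equally likely parent sets of $m+1$ create a covered edge. Hence $\Prob(I_\infty=0)=\prod_{m\ge1}(1-m2^{-m})\approx0.0789$.

Finally, the series $g$ in \eqref{eq:g} below has nonnegative coefficients, and $g(2)=\sum_{k\ge2}w_kt_{k-1}<10$. Thus $\E u_y\le\kappa_y+10\cdot2^{1-y}$, and
\[
(n+1)2^{1-n}\le\epsilon_n^*\le(n+11)2^{1-n}.
\]
At $n=30$, the size behind the earlier bound $3.497$, this gives $\epsilon_{30}^*<8\cdot10^{-8}$, whereas $\epsilon_{30}\approx0.016$.

\section{Conclusion}

For random order DAGs of constant density, we have determined how fast the four identifiability metrics converge, jointly in the number of vertices and the number of interventions. The three interventional gaps are all governed by one event, the first appearance of $r+1$ disjoint covered edges. The observational limits are sums of rapidly convergent series.

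Our coefficients for the log-size come from finite enumeration, and a recursion like \eqref{eq:V} would make them easier to compute. The formula for $\epsilon_n^*$ is exact at every density, but the constants in Theorem~\ref{thm:main}(b) depend on $\rho$. Their behaviour as $\rho$ approaches $0$ or $1$ remains to be determined.

\appendix

\section{Properties of Essential Graphs}\label{app:facts}

The first two properties are Propositions 15 and 16 and Theorem 18 of \citet{hauser2012}. The third follows from maximum cardinality search \citep{tarjan1984}, and the fourth is due to \citet{chickering1995}.

\begin{property}\label{pr:chain}
$\Ess(G,J)$ has no partially directed cycle and no induced subgraph $a\to b-c$, and its chain components are chordal. Consequently, every edge inside a chain component is unoriented, and all vertices of a component have the same parents outside it.
\end{property}

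\begin{property}\label{pr:product}
The members of $[G]_J$ are exactly the graphs obtained from $\Ess(G,J)$ by orienting each chain component, independently of the others, without directed cycles or v-structures.
\end{property}

\begin{property}\label{pr:mcs}
Any ordering of a clique of a chordal graph is the beginning of a vertex ordering whose induced orientation has no v-structure.
\end{property}

\begin{property}\label{pr:reverse}
Reversing a covered edge of a DAG yields a DAG with the same v-structures.
\end{property}

\section{Additional Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:sink}}

Deleting $y$ from a member of $[G]_J$ gives a member of $[G-y]_J$. Conversely, take $H\in[G-y]_J$ and add $y$ as a sink with its parents in $G$. The new v-structures are the nonadjacent pairs of parents of $y$, as in $G$. The resulting DAG therefore belongs to $[G]_J$.

The unoriented edges of $\Ess(G,J)$ are among those of $\Ess(G)$, so at most $u$ of them meet $y$. For each $J$, adding $y$ thus increases the number of unoriented edges by between $0$ and $u$, and multiplies the class size by between $1$ and $2^u$. Minimizing over $J$ proves the claim for $X(r)$ and $\log_2L(r)$, and hence for $F(r)=\min(1,X(r))$.

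A set that orients $G$ also orients $G-y$. If $J$ orients $G-y$, then $J\cup\{y\}$ orients $G$, and $J$ itself does so when $u=0$. This proves the claim for $I$. \qed

\subsection{Proof of Lemma~\ref{lem:rule}}

Every set $U_v^J$ is a clique, since two nonadjacent members would form a v-structure at $v$.

Suppose that $U_y^J\neq\emptyset$ and let $x=\max U_y^J$. Then $x,y\notin J$, and the other members of $U_y^J$ are parents of $x$. Property~\ref{pr:chain} gives $D_y^J=D_x^J$. This proves \eqref{eq:rule} and the last sentence of the lemma, since \eqref{eq:rule} forces $x=\max P_y$.

Conversely, assume \eqref{eq:rule} with $x,y\notin J$, and put $S=P_y\cap U_x^J$. The set $S\cup\{x\}$ is a clique in a chain component of $\Ess(G_{y-1},J)$. By Properties~\ref{pr:product} and~\ref{pr:mcs}, some $H\in[G_{y-1}]_J$ orients this component by an ordering that begins with $S$ and then $x$. The parent set of $x$ in $H$ is $D_x^J\cup S=P_y\setminus\{x\}$. Adding $y$ as a sink gives a member of $[G_y]_J$ in which $x\to y$ is covered. By Property~\ref{pr:reverse}, reversing this edge gives another member. Hence $x\in U_y^J$. \qed

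\subsection{Proof of Lemma~\ref{lem:cover}}

A covered edge into $y$ must come from $\max P_y$. Thus the covered edges form a forest, each tree being directed away from its smallest vertex.

A covered edge that misses $J$ is unoriented by Property~\ref{pr:reverse}. Conversely, let $y$ be the first vertex with $U_y^J\ne\emptyset$. Then $D_x^J=P_x$ in \eqref{eq:rule}, so $x\to y$ is a covered edge that misses $J$. Hence $I_n$ is the minimum size of a vertex cover of the forest.

Define $\chi_v=\prod_w(1-\chi_w)\in\{0,1\}$ recursively, the product being over the children of $v$ in the forest. The vertices with $\chi_v=0$ form a vertex cover. Each of them has a child with $\chi_w=1$, and choosing one such child for each gives a matching of the same size. The cover and the matching are therefore optimal, and $I_n=\sum_v(1-\chi_v)$. Expanding the products shows that $\chi_v$ is the sum of $(-1)^{e(\mathsf T)}$ over all subtrees with smallest vertex $v$, including the one-vertex tree. \qed

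\subsection{Proof of Theorem~\ref{thm:series}}

\emph{Blocks.} A \emph{pattern} is a connected DAG on $[k+1]$, for some $k\ge1$, with increasing edges and no v-structure. Its parent sets are cliques. Its only source is $1$, because a shortest path between two sources would contain a v-structure. We identify induced subgraphs with their order-preserving relabellings. A set $S$ is a \emph{block} of $G_n$ if $G_n[S]$ is a pattern and all vertices of $S$ have the same parents outside $S$. We need three observations.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item Every chain component of $\Ess(G_n)$ with at least two vertices is a block, by Properties~\ref{pr:chain} and~\ref{pr:product}.
\item Every block $\{x_0<\dots<x_k\}$ lies in one chain component. Suppose that $x_0,\dots,x_{j-1}$ do, and let $x_i$ be the largest parent of $x_j$. The parents of $x_j$ in the block form a clique, so $P_{x_j}\subseteq P_{x_i}\cup\{x_i\}$. Also $D_{x_i}=D_{x_0}\subseteq P_{x_0}\subseteq P_{x_j}$. Thus $x_j$ attaches to $x_i$ and lies in the same component.
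\item If $W$ is a block, then a subset of $W$ is a block of $G_n$ exactly when it is a block of $G_n[W]$. This is immediate from the definition.
\end{enumerate}

The blocks of size two are the covered edges. By (i)--(iii), Lemma~\ref{lem:cover} and Property~\ref{pr:product}, each of the three metrics has the form $M_n=\sum_Wf(G_n[W])$, summed over chain components with $|W|\ge2$. Here $f(H)$ is, respectively, the number of edges of $H$, the matching number of its covered edges, or $\log_2$ of the number of acyclic orientations of its skeleton without v-structures. On patterns with $k+1$ vertices, $0\le f\le\binom{k+1}2$.

\emph{M\"obius inversion.} Define $\hat f$ on patterns recursively by
\[
f(H)=\sum_{S\text{ block of }H}\hat f(H[S]).
\]
This is possible because the whole vertex set is a block. Observations (i)--(iii) give
\begin{equation}\label{eq:blocks}
M_n=\sum_{S\text{ block of }G_n}\hat f(G_n[S]).
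\end{equation}
Unrolling the recursion expresses $\hat f(H)$ as a signed sum of values of $f$, indexed by strictly decreasing chains of blocks that start at $[k+1]$. Such a chain is determined by recording, for each vertex, the index of the last set containing it. There are at most $(k+1)^{k+1}$ chains, so $|\hat f(H)|\le(k+1)^{k+3}$.

\emph{Expectations.} Fix $S=\{x_0<\dots<x_k\}$ and a pattern $H$ on $[k+1]$. For $S$ to be a block, each vertex before $x_0$ must be a parent of all of $S$ or of none of it, and no later vertex outside $S$ may have a child in $S$. Hence the probability that $S$ is a block inducing $H$ is
\[
\Prob(G_{k+1}=H)\;s_{k+1}^{\,x_0-1}\prod_{j=1}^kq^{(k+1-j)(x_j-x_{j-1}-1)}.
\]
The sum of this expression over $S\subseteq[n]$ is $\Prob(G_{k+1}=H)K_k(n)$. Taking expectations in \eqref{eq:blocks} proves the expansion for finite $n$, with
\[
a_k^M=\sum_{H\text{ pattern on }[k+1]}\hat f(H)\,\Prob(G_{k+1}=H).
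\]
In particular $a_1^M=\rho$.

Let $t=\lfloor(k+1)/3\rfloor$. If $t\ge1$, take three consecutive groups of $t$ vertices, each indexed modulo $t$. No two of the $t^2$ triples $(i,j,i+j)$ share a pair of vertices. They are therefore v-structures independently, each with probability $\rho^2q$. So $G_{k+1}$ is a pattern with probability at most $(1-\rho^2q)^{t^2}$, which gives the bound in \eqref{eq:series}. Since $K_k(\infty)\le C$, dominated convergence gives the case $n=\infty$, and \eqref{eq:extrap} follows as well. By triangularity, the coefficients in the expansion are unique.

\emph{The coefficients for $I$.} A given increasing tree $\mathsf T$ on $S$ consists of covered edges exactly when $S$ is a block inducing the transitive closure of $\mathsf T$. This closure has $d(\mathsf T)$ edges. Lemma~\ref{lem:cover} and the preceding computation give \eqref{eq:aI}.

\emph{The coefficients for $X$.} Let $\Phi_y(\xi,\eta)=\E[\xi^{|D_y|}(\xi+\eta)^{u_y}]$. The variable inside this expectation equals $\xi^{|P_y|}$ unless $y$ attaches to some $x$. In that case $P_y=D_x\cup\{x\}\cup S$ for some $S\subseteq U_x$, with $D_y=D_x$ and $u_y=|S|+1$. Given $G_{y-1}$, this parent set has probability $\rho q^{y-2}\theta^{|D_x|+|S|}$. Summing over $S$ and $x$ yields
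\[
\Phi_y(\xi,\eta)=(q+\rho\xi)^{y-1}+\rho q^{y-2}\sum_{x<y}\bigl[(\xi+\eta)\Phi_x(\theta\xi,1+\theta\eta)-\xi\Phi_x(\theta\xi,1)\bigr].
\]
Thus $\Phi(z;\xi,\eta)=\sum_{y\ge1}\Phi_y(\xi,\eta)z^{y-1}$ is the unique formal power series satisfying
\[
\Phi(z;\xi,\eta)=\frac1{1-(q+\rho\xi)z}+\frac{\rho z}{1-qz}\bigl[(\xi+\eta)\Phi(qz;\theta\xi,1+\theta\eta)-\xi\Phi(qz;\theta\xi,1)\bigr].
\]
Substitution, using \eqref{eq:V}, shows that the solution is
\[
\Phi(z;\xi,\eta)=\sum_{k\ge0}\frac{\rho^kq^{\binom k2}z^k\,V_k(\xi,\eta)}{\bigl(1-(q^{k+1}+\rho^{k+1}\xi)z\bigr)\prod_{j=1}^k(1-q^jz)}.
\]
Differentiating in $\eta$ at $(\xi,\eta)=(1,0)$ gives
\begin{equation}\label{eq:ugf}
\sum_{y\ge1}\E u_y\,z^{y-1}=\sum_{k\ge1}a_k^Xz^kR_k(z),
\end{equation}
with $a_k^X$ as defined before Theorem~\ref{thm:main}. Finally, writing
\[
V_{k+1}(\xi,\eta)=\eta V_k(\theta\xi,1+\theta\eta)+\xi\bigl[V_k(\theta\xi,1+\theta\eta)-V_k(\theta\xi,1)\bigr]
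\]
shows by induction that every $V_k$ has nonnegative coefficients. \qed

\subsection{Proof of Lemma~\ref{lem:u}}

The term $k=1$ in \eqref{eq:ugf} generates the numbers $\kappa_y$. Therefore
\begin{equation}\label{eq:g}
\E u_y-\kappa_y=[z^{y-1}]\frac{g(z)}{1-qz},\qquad
g(z)=\sum_{k\ge2}\frac{a_k^Xz^k}{(1-s_{k+1}z)\prod_{j=2}^k(1-q^jz)}.
\end{equation}
The series $g$ has nonnegative coefficients. Choose $\sigma$ with $\max(s_3,q^2)<\sigma<\lambda$. At $z=1/\sigma$ the denominators are bounded away from zero uniformly in $k$, so $g(1/\sigma)<\infty$ by \eqref{eq:series}. Hence
\[
0\le\E u_y-\kappa_y\le C\sum_{j<y}\sigma^jq^{y-1-j}.
\]
If $\rho\le1/2$, then $\sigma<q$ and the right side is $O(q^y)$. If $\rho>1/2$, then $\max(\sigma,q)<s$ and it is $o(s^y)$. Comparing with \eqref{eq:gamma} and \eqref{eq:p} proves both claims. \qed

\subsection{Proof of Lemma~\ref{lem:Z}}

For a matching $\pi$, regarded as a set of disjoint pairs $i<j$, let $A_\pi=\bigcap_{(i,j)\in\pi}A_{i,j}$. Disjoint pairs involve different parent sets, so $\Prob(A_\pi)=\prod_{(i,j)\in\pi}p_{i,j}$. A forest has at most one perfect matching. Hence $Z_k=\sum_\pi\Prob(A_\pi)$, summed over the perfect matchings of $[2k]$.

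Put $\ell(\pi)=\sum_{(i,j)\in\pi}(j-i-1)$. Since $\sum(i+j)=k(2k+1)$, we have $\sum(i-1)=k(k-1)-\ell(\pi)/2$. By \eqref{eq:p},
\[
Z_k=\rho^ks^{k(k-1)}\sum_\pi\tau^{\ell(\pi)/2}.
\]
Scan $[2k]$ from left to right and record the number of pairs that have been opened but not closed. This gives a nonnegative path from $0$ to $0$ with steps $\pm1$. At a step between heights $h-1$ and $h$, exactly $h-1$ pairs pass strictly over the current vertex, which contributes $\tau^{(h-1)/2}$. A step down from $h$ can close any of $h$ pairs. Pairing the up and down steps at each level, we get weight $h\tau^{h-1}$ for each such pair of steps. Thus $\sum_\pi\tau^{\ell(\pi)/2}=(B^{2k})_{0,0}$.

The operator $B$ is symmetric with square-summable entries, hence compact. It has a unit eigenvector $\psi$ whose eigenvalue has modulus $\|B\|$. If $\psi_0$ were zero, the three-term eigenvalue equation would force $\psi=0$. The spectral theorem now gives $0<\psi_0^2\Lambda^k\le(B^{2k})_{0,0}\le\Lambda^k$. \qed

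\subsection{Conditioning on Covered Edges}\label{app:cond}

Let $\pi$ be a matching in $[y-1]$ with largest vertex $m$, where $m=0$ if $\pi$ is empty. Let $x<y$, and let $\Prob^*$ be the law conditioned on $A_\pi\cap A_{x,y}$.

The pairs of $\pi$ and the pair $(x,y)$ form a forest on $[y]$. Each tree has at most three vertices and is directed away from its smallest vertex, its \emph{root}. The conditioning says that the parents of each vertex are the parents of its root together with its own ancestors in the tree. In a tree with $j$ vertices and root $v$, the event $P_v=S$ therefore has weight proportional to $(\rho^{|S|}q^{v-1-|S|})^j$. Different trees involve different parent sets.

Consequently, under $\Prob^*$ the events $\{i\in P_v\}$, for roots $v$ and $i<v$, are independent. Their probabilities have the form $\rho^j/s_j$ with $j\le3$, and so lie in $[1-\beta,\beta]$, where $\beta=\mu^3/s_3<1$. Every vertex $w<y$ that is not a root has $P_w=P_v\cup\{v\}$ for some $(v,w)\in\pi$.

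\begin{lemma}\label{lem:cond}
Let $\omega=\max_{v<y}u_v$. Uniformly in $\pi$, $x$ and $y$:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\Prob^*(u_v>0\text{ for some }t<v<y)\le Ce^{-ct}$ for all $t\ge m$;
\item $\E^*[(2X_{y-1}+1)\rho^{-\omega}]\le C(m+1)^C$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) A vertex $v$ with $m<v<y$ is a root. If it attaches to $w$, and $w'$ is the root of $w$, then $P_v\subseteq P_{w'}\cup\{w',w\}$. Each of the at least $v-3$ vertices of $[v-1]\setminus\{w',w\}$ lies in $P_v\setminus P_{w'}$ independently, with probability at least $(1-\beta)^2$. Hence $\Prob^*(u_v>0)\le v(1-(1-\beta)^2)^{v-3}$. Sum over $v>t$.

(ii) Let $N$ be the least integer $N\ge m+1$ such that $u_v=0$ for all $N<v<y$. By (i), $\Prob^*(N>t)\le Ce^{-ct}$ for $t\ge m+1$. Thus $\E^*N^4\le C(m+1)^4$. Also $2X_{y-1}+1\le N^2$.

Suppose that $\omega\ge2j$ with $j\ge1$. Then $G_{y-1}$ has a clique of size $2j$ inside $[N]$. This clique contains $j$ vertices no two of which are paired by $\pi$. In a fixed set of this kind the vertices have distinct roots. Each required edge is therefore either impossible or one of the independent events above, and different edges use different events. So the set is a clique with probability at most $\beta^{\binom j2}$. Taking $t=(m+1)j^2$, we get
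\[
\Prob^*(\omega\ge2j)\le\Prob^*(N>t)+t^j\beta^{\binom j2}\le Ce^{-cj^2}+\bigl((m+1)j^2\beta^{(j-1)/2}\bigr)^j.
\]
For $j\ge C\log(m+2)$, with $C$ large enough, the last term is at most $\beta^{j^2/4}$. It follows that $\E^*\rho^{-2\omega}\le C(m+1)^C$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hit}}

\emph{Upper bound.} Let $h_k(m)=\sum_\pi\Prob(A_\pi)$, summed over matchings with $k$ pairs and largest vertex $m$. By Lemma~\ref{lem:cover}, $\Prob(T_k=m)\le h_k(m)$.

Each such matching arises in exactly one way from a perfect matching of $[2k]$, by inserting $m-2k$ unmatched vertices into the $2k$ slots that precede the matched vertices. Consider the slot with $j$ matched vertices to its right. If $e$ pairs lie entirely to its right, then $j-2e$ pairs pass over it. By \eqref{eq:p}, each vertex inserted there multiplies the probability by $s^eq^{j-2e}\le s^{j/2}$. For $j=1$ the factor equals $q$. Therefore
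\[
h_k(m)\le Z_k\,[z^{m-2k}]\frac{\Psi(z)}{(1-qz)(1-sz)},\qquad \Psi(z)=\prod_{j\ge3}\frac1{1-s^{j/2}z}.
\]
By \eqref{eq:shift}, $\gamma_{t-i}\le\lambda^{-i}\gamma_t$. Moreover $\Psi(1/\lambda)<\infty$, because $s\le\lambda$. Hence
\begin{equation}\label{eq:h}
h_k(m)\le\Psi(1/\lambda)\,Z_k\gamma_{m-2k}.
\end{equation}

\emph{Lower bound.} For $2k-1\le x<m$, consider the event that $I_{2k-2}=k-1$, that $A_{x,m}$ holds, and that no covered edge ends in $\{2k-1,\dots,m-1\}$. The first condition is void if $k=1$. These events are disjoint for different $x$, and each implies $T_k=m$.

Condition on $A_{x,m}$. The law of $G_{2k-2}$ is unchanged. By Appendix~\ref{app:cond} with $\pi$ empty, the edges of $G_{m-1}$ remain independent, with probabilities in $[1-\beta,\beta]$. Given $G_{v-1}$, a covered edge ends at $v$ only if $P_v$ is one of $v-1$ prescribed nonempty sets. The conditional probability that this does not happen is at least
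\[
\max\bigl\{(1-\beta)^{v-1},\ 1-(v-1)\beta^{v-1}\bigr\}.
\]
The product of these numbers over all $v\ge1$ is a positive constant. Consequently
\[
\Prob(T_k=m)\ge cZ_{k-1}\sum_{x=2k-1}^{m-1}p_{x,m}=cZ_{k-1}\,\rho s^{2k-2}\,\gamma_{m-2k}.
\]
Lemma~\ref{lem:Z} gives $Z_{k-1}\rho s^{2k-2}\asymp Z_k$. \qed

\subsection{Proof of Lemma~\ref{lem:rest}}

We may assume $y\ge2$. If $y$ attaches to $x$, then $u_y\le u_x+1$, so $X_y\le2X_{y-1}+1$. Attachment to $x$ imposes the same conditions on $P_y$ as $A_{x,y}$, except that the $u_x$ possible edges from $U_x$ are left free. Hence
\[
\Prob(y\text{ attaches to }x\mid G_{y-1})=\rho^{-u_x}\,\Prob(A_{x,y}\mid G_{y-1}).
\]
If $I_{y-1}\ge k$, then $A_\pi$ holds for some matching $\pi$ in $[y-1]$ with $k$ pairs. Write $m(\pi)$ for its largest vertex. A union bound and Lemma~\ref{lem:cond}(ii) give
\begin{align}
\E\bigl[X_y\ind\{u_y>0,\ I_{y-1}\ge k\}\bigr]
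&\le\sum_\pi\sum_{x<y}\E\bigl[(2X_{y-1}+1)\rho^{-\omega}\ind_{A_\pi\cap A_{x,y}}\bigr]\notag\\
&\le C\sum_\pi(m(\pi)+1)^C\,\Prob(A_\pi)\sum_{x<y}\Prob(A_{x,y}\mid A_\pi).\label{eq:union}
\end{align}

Fix $\pi$ and let $m=m(\pi)$. If $x\le m$, then given $G_{y-1}$ the event $A_{x,y}$ requires $P_y$ to equal a prescribed subset of $[m]$. This has probability at most $\mu^mq^{y-1-m}$. If $x>m$, then $A_{x,y}$ is independent of $A_\pi$. With $\gamma_{-1}=0$, we obtain
\[
\sum_{x<y}\Prob(A_{x,y}\mid A_\pi)\le m\mu^mq^{y-1-m}+\rho s^m\gamma_{y-2-m}\le C(m+1)\mu^m\gamma_{y-m}.
\]
For $k=0$ only the empty matching occurs, and the lemma follows.

For $k\ge1$, group the matchings by $m$ and apply \eqref{eq:h}. By \eqref{eq:shift}, $\gamma_{m-2k}\gamma_{y-m}\le(m+1)\gamma_{y-2k}$. Thus \eqref{eq:union} is at most
\[
CZ_k\gamma_{y-2k}\sum_{m\ge2k}(m+1)^C\mu^m\le C\mu^kZ_k\gamma_{y-2k}.
\]
This proves the lemma. \qed

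\subsection{Proof of Theorem~\ref{thm:diff}}

We first show that one well-chosen intervention always gains at least as much as orienting an isolated edge.

\begin{lemma}\label{lem:half}
If $r\ge1$ and $I_n\ge r$, then $X_n(r)+1\le X_n(r-1)$ and $2L_n(r)\le L_n(r-1)$.
\end{lemma}

\begin{proof}
Let $|J|\le r-1$. Then $\Ess(G_n,J)$ has a chain component $W$ with $|W|\ge2$. Put $v=\min W$. Adding $v$ to $J$ orients at least one more edge, which proves the first inequality.

Let $H\in[G_n]_{J\cup\{v\}}$. In $H$, all edges between $v$ and its neighbours in $W$ point away from $v$. Choose such a neighbour $w$ that has no parent in $H$ among these neighbours. Since $H[W]$ has no v-structure, $v$ is the only parent of $w$ in $W$. By Property~\ref{pr:chain}, $v\to w$ is covered in $H$. Reversing it gives a member of $[G_n]_J\setminus[G_n]_{J\cup\{v\}}$. This member determines $H$, because $w$ is now the only parent of $v$ in $W$. Hence $|[G_n]_J|\ge2|[G_n]_{J\cup\{v\}}|$. Minimize over $J$.
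\end{proof}

As before, let $\Delta_y=M_y-M_{y-1}$.

\emph{The case $\rho\ge1/2$.} Let $A_y=\bigcup_{x<y}A_{x,y}$. Since $0\le\Delta_y\le u_y$, and $u_y\ge1$ on $A_y$,
\[
0\le\Delta_y-\min(\Delta_y,1)\ind_{A_y}\le u_y-\ind_{A_y}.
\]
By Lemma~\ref{lem:u}, the right side has expectation $o(\kappa_y)$. Fix $m$. Then $\sum_{x\le m}p_{x,y}=O_m(q^y)=o(\kappa_y)$, so
\begin{equation}\label{eq:late}
\E\Delta_y=\sum_{m<x<y}p_{x,y}\,\E[\min(\Delta_y,1)\mid A_{x,y}]+o(\kappa_y).
\end{equation}

Condition on $A_{x,y}$ with $x>m$. The law of $G_m$ is unchanged. By Lemma~\ref{lem:cond}(i) with the empty matching, $u_v=0$ for all $m<v<y$ with probability at least $1-Ce^{-cm}$. On this event $M_{y-1}=M_m$. Moreover, by Lemma~\ref{lem:rule}, the unoriented edges of $\Ess(G_y,J)$ are those of $\Ess(G_m,J)$, together with the isolated edge $x-y$ if $x,y\notin J$.

Thus $I_y=I_m+1$ on this event, which gives $\Delta_y=1$ for $M=I$ and $\Delta_y=\ind\{I_m=r\}$ for $M=F(r)$. For the other two metrics,
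\[
M_y(r)=\min\{M_m(r)+1,\ M_m(r-1)\},
\]
where the second term is omitted if $r=0$. If $I_m<r$, the second term is zero. If $I_m\ge r$, the first term attains the minimum by Lemma~\ref{lem:half}. Hence $\Delta_y=\ind\{I_m\ge r\}$.

By \eqref{eq:late}, all limit points of $\E\Delta_y/\kappa_y$ lie within $Ce^{-cm}$ of $1$, $\Prob(I_m=r)$ or $\Prob(I_m\ge r)$, respectively. Letting $m\to\infty$ gives \eqref{eq:cdense}.

\emph{The case $\rho<1/2$.} Conditioning on $P_y$ gives
\begin{equation}\label{eq:early}
q^{1-y}\,\E\Delta_y=\sum_{S\subseteq[y-1]}\theta^{|S|}\,\E[M(G_{y-1}+S)-M(G_{y-1})].
\end{equation}
Fix $S$ and consider $n$ with $S\subseteq[n]$. The vertex $n+1$ is a sink of $G_{n+1}+S$. By Lemma~\ref{lem:sink}, $M(G_n+S)$ is nondecreasing in $n$, and the number $u(S)$ of unoriented edges at the extra sink in $\Ess(G_n+S)$ does not depend on $n$. The same lemma gives
\[
0\le M(G_n+S)-M(G_n)\le u(S)\le|S|.
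\]
Since $M_\infty$ is finite almost surely, this difference converges almost surely.

For $M=X$ the difference equals $u(S)$. So \eqref{eq:early} and Lemma~\ref{lem:u} show that
\[
\sum_S\theta^{|S|}\,\E u(S)=\sup_yq^{1-y}\,\E u_y<\infty .
\]
Dominated convergence therefore applies to \eqref{eq:early} for every metric. Finally, $q-s=\rho(1-2\rho)$, so $\kappa_y\sim q^{y-1}/(1-2\rho)$. This gives \eqref{eq:csparse}. \qed

\end{document}
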